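\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Parameter-Free $O(\epsilon^{-5/2})$ Complexity
for Nonsmooth Composite Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

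\begin{document}
\maketitle\vspace{-2em}

\begin{abstract}
In this paper we give a short, self-contained proof of a result of Ke, Mei and
Zhang: an $\epsilon$-stationary point of a composite nonconvex--concave minimax
problem can be computed and certified in $O(\epsilon^{-5/2})$ operations without
knowing any problem constant. We first show that $N$ explicit steps bring the
residual of a proximal subproblem down to $O(N^{-2})$ times the distance moved,
up to an arbitrarily small tolerance. A proximal point method with backtracking
then achieves their full complexity bound under the same assumptions and with
the same oracles. The argument needs no monotone inclusion subsolver,
accumulated regularization, warm start, or estimate involving a saddle point.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex--concave minimax optimization, parameter
free, proximal point method, relative error, operation complexity.

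\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C47, 90C26, 65K05.

\section{Introduction}
We study the operation complexity of the minimax problem
\begin{equation}\label{eq:prob}
\min_x\max_y\{H(x,y):=h(x,y)+p(x)-q(y)\}.
\end{equation}
With $\X:=\dom p$ and $\Y:=\dom q$, our setting is the following.

\begin{assumption}\label{ass}
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The functions $p$ on $\R^m$ and $q$ on $\R^n$ are proper, closed and
convex, with exactly computable proximal operators.
\item There is $D\ge1$ such that $\norm y\le D$ for all $y\in\Y$.
\item The gradient $\nabla h$ exists and is $L$-Lipschitz on $\X\times\Y$, where
$L>0$, and $h(x,\cdot)$ is concave on $\Y$ for each $x\in\X$.
\item The value $H^*:=\inf_{x\in\X}\sup_{y\in\Y}H(x,y)$ is finite.
\end{enumerate}
\end{assumption}

This is Assumption~1 of~\cite{kmz}, where $L$ and $D$ are called $L_{\nabla h}$
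and $D_{\mathbf y}$, except that we do not need $H^*$ to be attained. Such
problems occur, for instance, in robust learning with nonconvex
losses~\cite{rafique}. The aim is to satisfy the first-order conditions in both
variables to accuracy $\epsilon$; see Definition~\ref{def}.

The usual approach regularizes the dual variable and applies a proximal point
method to the primal variable. Solving each subproblem to a prescribed accuracy
gives a complexity of $O(\epsilon^{-5/2})$ times a power of
$\log(1/\epsilon)$~\cite{lin,ostrovskii,li}. The logarithm is absent
in~\cite{kong}, but there a regularized maximization over $y$ is counted as one
operation.

Three recent papers remove the logarithm with first-order oracles alone. Two of
them concern the case in which $p$ and $q$ are indicator functions. Pan, Zheng
and Li~\cite{pzl} carry the state of the accelerated method of~\cite{kovalev}
from one subproblem to the next and track its error. Their bound is sharper than
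that of~\cite{kmz} when the initial gap is small. Zhang, Xu and So~\cite{zxs}
track a moving saddle point by a single-loop method preceded by a warm-up, with
parameters chosen from $L$, $D$ and a bound on the initial gap. Both papers also
prove lower bounds of order $\epsilon^{-5/2}$.

The third paper, by Ke, Mei and Zhang~\cite{kmz}, is to our knowledge the only
one that allows general $p$ and $q$ and uses no problem constants. Its main
result~\cite[Theorems~4 and~5]{kmz} is that, for $0<\epsilon<32L$, a
parameter-free method with a verifiable stopping test finds an
$\epsilon$-stationary point within
\begin{equation}\label{eq:kmz}
O\!\left(1+\sqrt{\frac{LD}\epsilon}
\left(1+\frac{L\Delta_0}{\epsilon^2}+\frac{LD}\epsilon\right)\right),
\qquad \Delta_0:=\sup_{y\in\Y}H(x^0,y)-H^*,
\end{equation}
evaluations of each of $h$, $\nabla h$, $\prox_p$ and $\prox_q$. The method has
five nested levels: a radius search, a proximal point loop, accumulated
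regularization, an accelerated inexact proximal method, and a monotone inclusion
solver whose rate is taken from the literature. The proof uses eleven lemmas and
two theorems on strongly convex--strongly concave problems. Each subproblem
still costs a logarithmic factor, and these factors are then amortized against
the outer descent.

We prove~\eqref{eq:kmz} for a different method, which has two loops. The
simplification comes from two points.
\begin{itemize}
\item We bound the residual of a subproblem by the \emph{displacement} of the
inner method, rather than by its initial residual or its distance to a solution
(Theorem~\ref{thm:inner}). The bound follows from one telescoping sum and holds
from any feasible starting point. Thus the inner loop has a preset length and no
logarithm arises. There is no error to track between subproblems, and the first
subproblem is treated like the others.
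\item We accept a step by testing one computable inequality, which implies
descent of a potential whether or not the current estimates of $L$ and $D$ are
valid. Backtracking then gives~\eqref{eq:kmz} with an explicit constant
(Theorem~\ref{thm:main}).
\end{itemize}
The proofs use only elementary convex analysis. The results of~\cite{kmz} on
strongly convex--strongly concave problems are neither used nor reproved.

Several ingredients come from earlier work. Converting a saddle problem into a
convex one by a partial conjugate is due to Kovalev and Gasnikov~\cite{kovalev},
and our version is close to the one in~\cite{kmz}. From~\cite{kmz} we also take
the short resolvent step that restores feasibility, the radius test with
restart, and the use of two values of $h$ to test the smoothness estimate.
Forward--backward steps as inexact proximal steps, and the acceleration of such
steps, go back to~\cite{tseng,solodov,guler,monteiro}; relative errors are used
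for nonconvex problems in~\cite{kong}. In convex minimization, an $O(N^{-2})$
rate for the gradient norm results from concatenating two accelerated
methods~\cite{kimfessler,nesterov,lee}. Comparing every iterate with the last
one, as we do, is the device of~\cite{kimfessler,lee}. The closest relative of
our inner recursion is the lemniscate method of Kim, Ryu and Das
Gupta~\cite{lemniscate}, which attains that rate for smooth convex functions with
a single coefficient sequence. We use an elementary sine-squared sequence with
inexact proximal steps, and do not seek the best constant.

Subsection~\ref{sec:notation} fixes notation. Sections~\ref{sec:inner}
and~\ref{sec:outer} state the inner and outer methods with their guarantees, and
Section~\ref{sec:proof} contains the proofs.

\subsection{Notation and preliminaries}\label{sec:notation}
All norms are Euclidean. The blocks of $v\in\R^m\times\R^n$ are $v_x$ and $v_y$,
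and we write $u=(x,y)$. The symbol $\partial$ denotes the convex subdifferential,
and $\prox_{\gamma p}(x)$ is the minimizer of
$\gamma p+\frac12\norm{\cdot-x}^2$. As in~\cite{kmz}, computing it for any
$\gamma>0$ counts as one evaluation of $\prox_p$, and likewise for $q$. Let
\[
F(u)=(\nabla_xh(u),-\nabla_yh(u)),\qquad B(u)=\partial p(x)\times\partial q(y),
\qquad J_\gamma(u)=(\prox_{\gamma p}(x),\prox_{\gamma q}(y)).
\]
The map $F$ is $L$-Lipschitz on $\X\times\Y$. The map $J_\gamma$ is nonexpansive,
takes values in $\X\times\Y$, and satisfies
\begin{equation}\label{eq:resolvent}
u=J_\gamma(u+\gamma b)\quad\Longleftrightarrow\quad b\in B(u).
\end{equation}

\begin{definition}\label{def}
A point $u\in\X\times\Y$ is $\epsilon$-stationary for~\eqref{eq:prob} if both
$\dist(0,\nabla_xh(u)+\partial p(x))$ and $\dist(0,\nabla_yh(u)-\partial q(y))$
are at most $\epsilon$.
\end{definition}

In particular, any $e\in(F+B)(u)$ with $\norm e\le\epsilon$ certifies that $u$ is
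$\epsilon$-stationary.

\section{A first-order method for the proximal subproblem}\label{sec:inner}
In this section the problem is translated so that the proximal center is the
origin, and is regarded as scaled so that $L\le1/8$. The subproblem is
\[
\min_x\max_y\Bigl\{H(x,y)+\tfrac34\norm x^2\Bigr\}.
\]
If $e\in(F+B)(u)$, then $g=(e_x+\frac32x,e_y)$ is a residual of the subproblem at
$u$. We complete this to an invertible linear change of variables
$(w,g)=M(u,e)$, given together with its inverse by
\begin{equation}\label{eq:M}
\begin{aligned}
w&=(e_x+\tfrac12x,\ y), &\qquad g&=(e_x+\tfrac32x,\ e_y),\\
u&=(g_x-w_x,\ w_y), & e&=(\tfrac32w_x-\tfrac12g_x,\ g_y).
\end{aligned}
\end{equation}
In the new variables, $g$ is a subgradient at $w$ of a fixed convex function
$\phi$ (Lemma~\ref{lem:convex}). Algorithm~\ref{alg:inner} is an accelerated
proximal method for $\phi$ that never evaluates $\phi$.

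\begin{algorithm}[H]
\caption{A fixed-length method for the proximal subproblem}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE Functions $(h,p,q)$ with $0\in\X\times\Y$, an integer $N\ge1$, and
$\tau>0$.
\STATE Set $\beta=10/N^2$, $\delta=\tau/N^3$, $w^0=s^0=0$, and
$\lambda_t=\sin^2\frac{\pi t}{2N}$ for $0\le t\le N$.
\FOR{$t=0,\ldots,N-1$}
\STATE Set $\alpha_t=\lambda_{t+1}-\lambda_t$,
$c^t=(\lambda_tw^t-\alpha_ts^t/\beta)/\lambda_{t+1}$, and
$(\bar u,\bar e)=M^{-1}(c^t,s^t)$.
\STATE With $\gamma=\delta/(\delta+\norm{\bar u})$, compute
\begin{gather*}
\hat u=J_\gamma\bigl(\bar u+\gamma(\bar e-F(0))\bigr),\qquad
u^{t+1}=J_1\bigl(\bar u+\bar e-F(\hat u)\bigr),\\
e^{t+1}=\bar u+\bar e-F(\hat u)-u^{t+1}+F(u^{t+1}).
\end{gather*}
\STATE Set $(w^{t+1},g^{t+1})=M(u^{t+1},e^{t+1})$ and
$s^{t+1}=s^t+\dfrac{\alpha_t}{1-\lambda_t}(g^{t+1}-s^t)$.
\ENDFOR
\STATE Output $(u^N,e^N)$.
\end{algorithmic}
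\end{algorithm}

\begin{remark}
Step~4 makes $w^{t+1}+g^{t+1}$ close to $c^t+s^t$, so it is an inexact proximal
step for $\phi$. The point $\hat u$ is a feasible substitute for $\bar u$, which
may lie outside $\X\times\Y$. The tolerance $\tau$ pays for this substitution and
has no effect on the cost.
\end{remark}

The guarantee below is proved in Subsection~\ref{sec:proof-inner}.

\begin{theorem}\label{thm:inner}
Let Assumption~\ref{ass}(i) and (iii) hold. Algorithm~\ref{alg:inner} uses $2N+1$
evaluations of $\nabla h$, all in $\X\times\Y$, and $2N$ evaluations of each
proximal operator. Its output $(u,e)$ satisfies $e\in(F+B)(u)$. If moreover
$L\le1/8$, then
\begin{equation}\label{eq:inner}
\norm{e_x+\tfrac32x}^2+\norm{e_y}^2\le\frac{400}{N^4}\bigl(\norm u^2+\tau^2\bigr).
\end{equation}
\end{theorem}

\section{A parameter-free method for nonconvex--concave minimax optimization}
\label{sec:outer}
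We now return to~\eqref{eq:prob}, with $L$ arbitrary and unknown. Given a
starting point $u^0=(x^0,y^0)$ and $\mu>0$, let
\[
q_\mu(y)=q(y)+\tfrac\mu2\norm{y-y^0}^2,\qquad H_\mu(x,y)=h(x,y)+p(x)-q_\mu(y).
\]
A proximal step for $q_\mu$ costs one evaluation of $\prox_q$, because
$\prox_{\gamma q_\mu}(y)=\prox_{\gamma q/(1+\gamma\mu)}
\bigl(\frac{y+\gamma\mu y^0}{1+\gamma\mu}\bigr)$.
The method keeps a point $u$, a smoothness estimate $\ell$, and the weight $\mu$.

\begin{algorithm}[H]
\caption{A proximal point method with backtracking}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $u^0\in\X\times\Y$ and $\epsilon>0$.
\STATE Set $u=u^0$ and $\ell=\mu=\epsilon/2$.
\LOOP
\STATE Run Algorithm~\ref{alg:inner} on
$\ell^{-1}\bigl(h(u+\cdot),\,p(x+\cdot),\,q_\mu(y+\cdot)\bigr)$ with
$N=\lceil7\sqrt{\ell/\mu}\rceil$ and $\tau=\epsilon/(4\ell)$. From its output
$(v,e)$, form $u^+=(x^+,y^+)=u+v$, $r=\ell e$, and
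\[
\Gamma=h(u^+)-h(x,y^+)+\ip{r_x-\nabla_xh(u^+)}{v_x}.
\]
\STATE (Restart) If $\mu\norm{y^+-y^0}>\epsilon/2$, halve $\mu$ and set $u=u^0$.
\STATE (Stop) Otherwise, if $\norm r\le\epsilon/2$, terminate with output $u^+$.
\STATE (Accept) Otherwise, set $u=u^+$ if
\begin{equation}\label{eq:test}
\Gamma+\frac{\norm r^2}{4\ell}+\frac{\norm{r_y}^2}{\mu}\le\frac\mu4\norm{v_y}^2.
\end{equation}
\STATE (Backtrack) If none of these three cases applies, double $\ell$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Our main result is the following; its proof is in
Subsection~\ref{sec:proof-outer}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\epsilon<32L$. Algorithm~\ref{alg:outer}
terminates with an $\epsilon$-stationary point of~\eqref{eq:prob}, certified by
the computed vector $r-(0,\mu(y^+-y^0))$. Over the whole run, each of $h$,
$\nabla h$, $\prox_p$ and $\prox_q$ is evaluated at most
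\begin{equation}\label{eq:main}
2^{21}\sqrt{\frac{LD}\epsilon}
\left(1+\frac{L\Delta_0}{\epsilon^2}+\frac{LD}\epsilon\right)
\end{equation}
times, where $\Delta_0$ is defined in~\eqref{eq:kmz}.
\end{theorem}

\begin{remark}
Algorithm~\ref{alg:outer} receives only $u^0$ and $\epsilon$. It uses no values of
$p$ or $q$, and it evaluates $h$ and $\nabla h$ only on $\X\times\Y$. Hence
Theorem~\ref{thm:main} gives the full guarantee of~\cite[Theorem~5]{kmz}. It also
gives that of~\cite[Theorem~4]{kmz}, where $D$ is supplied and the corresponding
constant exceeds $2^{29}$.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the main result in Section~\ref{sec:inner}}
\label{sec:proof-inner}
Two lemmas precede the proof of Theorem~\ref{thm:inner}. Both suppose that
Assumption~\ref{ass}(i) and (iii) hold with $L\le1/8$. The first concerns the
function
\[
\phi(\zeta,y)=\tfrac12\norm\zeta^2
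+\sup_{x'\in\X}\bigl\{\ip\zeta{x'}-\tfrac14\norm{x'}^2-H(x',y)\bigr\},
\qquad(\zeta,y)\in\R^m\times\Y.
\]

\begin{lemma}\label{lem:convex}
If $e\in(F+B)(u)$ and $(w,g)=M(u,e)$, then $\phi(w)$ is finite and
$\phi(w')\ge\phi(w)+\ip g{w'-w}$ for all $w'\in\R^m\times\Y$.
\end{lemma}
\begin{proof}
The function $H(\cdot,y)+\frac14\norm\cdot^2$ is convex and has the subgradient
$e_x+\frac12x=w_x$ at $x$. So the supremum defining $\phi(w)$ is attained at
$x'=x$. Fixing $x'=x$ in the definition of $\phi$ therefore gives a convex
minorant of $\phi$ that agrees with $\phi$ at $w$. This minorant has the
subgradient $(w_x+x,e_y)=g$ at $w$.
\end{proof}

The second lemma bounds the error of step~4.

\begin{lemma}\label{lem:step}
For $0\le t<N$, the iterates of Algorithm~\ref{alg:inner} satisfy
\[
\norm{(w^{t+1}-c^t)+(g^{t+1}-s^t)}^2\le\norm{w^{t+1}-c^t}^2+\delta^2.
\]
\end{lemma}
\begin{proof}
We omit the iteration indices. By~\eqref{eq:resolvent}, the vector
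$b=\bar u+\bar e-F(\hat u)-u$ lies in $B(u)$, and so $u=J_\gamma(u+\gamma b)$.
Since $J_\gamma$ is nonexpansive and $0<\gamma\le1$,
\[
\norm{u-\hat u}\le\norm{(1-\gamma)(u-\bar u)-\gamma(F(\hat u)-F(0))}
\le(1-\gamma)\norm{u-\bar u}+\tfrac\gamma8\norm{\hat u}.
\]
Inserting $\norm{\hat u}\le\norm{u-\hat u}+\norm{u-\bar u}+\norm{\bar u}$ and
$\gamma\norm{\bar u}\le\delta$ gives
$\norm{u-\hat u}\le\frac87(\norm{u-\bar u}+\delta)$. Hence the vector
$\xi:=(u-\bar u)+(e-\bar e)=F(u)-F(\hat u)$ satisfies
$\norm\xi\le\frac17(\norm{u-\bar u}+\delta)$.

Let $a=w-c$ and $z=a+g-s$. As $(a,g-s)=M(u-\bar u,e-\bar e)$, the
formulas~\eqref{eq:M} give $z=(2\xi_x,\xi_y)$ and $u-\bar u=(z_x-2a_x,a_y)$.
Therefore $\norm z\le\frac27(\norm z+2\norm a+\delta)$, that is,
$\norm z\le\frac45\norm a+\frac25\delta$. The Cauchy--Schwarz inequality now
yields $\norm z^2\le\norm a^2+\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
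The evaluation counts can be read off step~4, and~\eqref{eq:resolvent} gives
$e^t\in(F+B)(u^t)$ for $1\le t\le N$, whatever the value of $L$.

Now let $L\le1/8$. Put $\phi_t=\phi(w^t)$ for $t\ge1$, and $\phi_0=0$; the latter
only occurs multiplied by $\lambda_0=0$. Define
\[
Q_t=\frac{\norm{s^t}^2}{2\beta}+\ip{s^t}{w^t},\qquad
E_t=\frac{\lambda_t(\phi_t-\phi_N)+\ip{s^t}{w^N-w^t}}{1-\lambda_t}\quad(t<N),
\qquad E_N=0.
\]
Then $Q_0=E_0=0$. We show that $Q_t+E_t$ is almost nonincreasing. Fix $t<N$ and
write $\theta=\alpha_t/(1-\lambda_t)$, $d=g^{t+1}-s^t$, and
$\Delta w=w^{t+1}-w^t$. With $a=\frac{\pi t}{2N}$ and $b=\frac{\pi(t+1)}{2N}$,
\begin{equation}\label{eq:trig}
\alpha_t=\sin(b-a)\sin(b+a)\le\frac\pi{2N}\cdot2\sin b\cos a,
\qquad\text{and hence}\qquad\alpha_t\theta\le\beta\lambda_{t+1}.
\end{equation}

We first claim that
\[
(1-\lambda_t)E_{t+1}\le P:=\lambda_t(\phi_{t+1}-\phi_N)+\ip{s^t}{w^N-w^{t+1}}.
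\]
If $t+1=N$, both sides vanish. Otherwise, we use
$(\lambda_{t+1},s^{t+1})=(1-\theta)(\lambda_t,s^t)+\theta(1,g^{t+1})$. The
denominator of $E_{t+1}$ equals $(1-\theta)(1-\lambda_t)>0$, and by
Lemma~\ref{lem:convex} its numerator is
\[
(1-\theta)P+\theta\bigl(\phi_{t+1}-\phi_N+\ip{g^{t+1}}{w^N-w^{t+1}}\bigr)
\le(1-\theta)P.
\]
This proves the claim. Subtracting $(1-\lambda_t)E_t$ and using
Lemma~\ref{lem:convex} again, we get
\begin{equation}\label{eq:E}
(1-\lambda_t)(E_{t+1}-E_t)\le\lambda_t(\phi_{t+1}-\phi_t)-\ip{s^t}{\Delta w}
\le\ip{\lambda_tg^{t+1}-s^t}{\Delta w}.
\end{equation}
On the other hand, expanding $s^{t+1}=s^t+\theta d$ gives
\begin{equation}\label{eq:Q}
(1-\lambda_t)(Q_{t+1}-Q_t)=\frac{\alpha_t\theta}{2\beta}\norm d^2
+\alpha_t\ip d{s^t/\beta+w^{t+1}}+(1-\lambda_t)\ip{s^t}{\Delta w}.
\end{equation}
By the definition of $c^t$, the inner products on the right of~\eqref{eq:E}
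and~\eqref{eq:Q} add up to
\[
\ip d{\lambda_t\Delta w+\alpha_ts^t/\beta+\alpha_tw^{t+1}}
=\lambda_{t+1}\ip d{w^{t+1}-c^t}.
\]
Thus, by~\eqref{eq:trig} and Lemma~\ref{lem:step},
\[
(1-\lambda_t)(Q_{t+1}+E_{t+1}-Q_t-E_t)
\le\lambda_{t+1}\bigl(\tfrac12\norm d^2+\ip d{w^{t+1}-c^t}\bigr)
\le\tfrac12\delta^2.
\]
Since $1-\lambda_t\ge\sin^2\frac\pi{2N}\ge N^{-2}$, summation over $t$ gives
$Q_N\le N^3\delta^2/2\le\beta\tau^2$.

Finally, $\theta=1$ in the last iteration, so $s^N=g^N$. By~\eqref{eq:M},
\[
\ip{g^N}{w^N}=\norm{g^N_x}^2+\ip{g^N}{(-x^N,y^N)}
\ge-\norm{g^N}\norm{u^N}\ge-\frac{\norm{g^N}^2}{4\beta}-\beta\norm{u^N}^2.
\]
Together with $Q_N\le\beta\tau^2$, this gives
$\norm{g^N}^2\le4\beta^2(\norm{u^N}^2+\tau^2)$, which is~\eqref{eq:inner}.
\end{proof}

\subsection{Proof of the main result in Section~\ref{sec:outer}}
\label{sec:proof-outer}
Assumption~\ref{ass} is in force throughout this subsection. When we discuss one
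iteration of Algorithm~\ref{alg:outer}, the symbols $u$, $\ell$ and $\mu$ denote
the values at its start. We always have $\mu\le\epsilon/2\le\ell$ and, by the
first part of Theorem~\ref{thm:inner},
\begin{equation}\label{eq:incl}
r-\bigl(0,\mu(y^+-y^0)\bigr)\in(F+B)(u^+).
\end{equation}
In particular $u$ stays in $\X\times\Y$, so every call in step~3 is well defined.
We begin by showing that a large enough $\ell$ is never doubled.

\begin{lemma}\label{lem:test}
If $\ell\ge8L$ and $\norm r>\epsilon/2$, then~\eqref{eq:test} holds.
\end{lemma}
\begin{proof}
The coupling passed to Algorithm~\ref{alg:inner} has a $\frac18$-Lipschitz
gradient, and $N^4\ge2401\ell^2/\mu^2$. Hence~\eqref{eq:inner} gives
\[
R:=\norm{r_x+\tfrac32\ell v_x}^2+\norm{r_y}^2
\le\frac{\mu^2}6\bigl(\norm v^2+\tau^2\bigr).
\]
The smoothness of $h$ and the expansion
$R=\norm r^2+3\ell\ip{r_x}{v_x}+\frac94\ell^2\norm{v_x}^2$ yield
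\[
\Gamma\le\ip{r_x}{v_x}+\frac L2\norm{v_x}^2
\le\frac{R-\norm r^2}{3\ell}-\frac\ell2\norm{v_x}^2.
\]
Since $\norm{r_y}^2\le R$ and $\mu\le\ell$, it follows that
\[
\Gamma+\frac{\norm r^2}{3\ell}+\frac{\norm{r_y}^2}\mu
\le\frac{4R}{3\mu}-\frac\ell2\norm{v_x}^2
\le\frac\mu4\norm{v_y}^2+\frac\ell4\tau^2.
\]
The last term equals $\epsilon^2/(64\ell)<\norm r^2/(16\ell)$, and
$\frac13-\frac1{16}>\frac14$.
\end{proof}

We measure progress by the potential
\[
\Psi_\mu(x,y)=\sup_{y'\in\Y}\bigl\{H_\mu(x,y')+\tfrac\mu4\norm{y'-y}^2\bigr\}.
\]
It does not depend on $\ell$. Because the regularization is centered at $y^0$, we
have $\Psi_\mu(u^0)\le H^*+\Delta_0$.

\begin{lemma}\label{lem:descent}
At every accepted iteration,
\[
H^*-5D\norm r\le\Psi_\mu(u^+)\le\Psi_\mu(u)-\frac{\norm r^2}{4\ell}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:incl}, $r_y$ is a subgradient at $y^+$ of the $\mu$-strongly convex
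function $-H_\mu(x^+,\cdot)$. So
\[
\Psi_\mu(u^+)\le H_\mu(u^+)
+\sup_{y'}\bigl\{-\ip{r_y}{y'-y^+}-\tfrac\mu4\norm{y'-y^+}^2\bigr\}
\le H_\mu(u^+)+\frac{\norm{r_y}^2}\mu.
\]
Also $r_x-\nabla_xh(u^+)\in\partial p(x^+)$, which gives
$H_\mu(u^+)\le H_\mu(x,y^+)+\Gamma$. Combining these with~\eqref{eq:test},
\[
\Psi_\mu(u^+)+\frac{\norm r^2}{4\ell}
\le H_\mu(x,y^+)+\frac\mu4\norm{y^+-y}^2\le\Psi_\mu(u).
\]

For the lower bound, note that $\mu\norm{y^+-y^0}\le\epsilon/2<\norm r$ at an
accepted iteration. By~\eqref{eq:incl}, the convex function $-H(x^+,\cdot)$ then
has a subgradient of norm at most $2\norm r$ at $y^+$. As $\Y$ has diameter at
most $2D$,
\[
H^*\le\sup_{y'\in\Y}H(x^+,y')\le H(u^+)+4D\norm r,\qquad
\tfrac\mu2\norm{y^+-y^0}^2\le D\norm r.
\]
Hence $\Psi_\mu(u^+)\ge H_\mu(u^+)\ge H^*-5D\norm r$.
\end{proof}

The lower bound depends on the current residual. The next lemma, about real
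sequences, shows that it still limits the number of steps.

\begin{lemma}\label{lem:seq}
Let $a\ge0$ and $b,\eta>0$. Suppose that $\rho_j\ge\eta$ and
$S_j:=\sum_{i=1}^j\rho_i^2\le a+b\rho_j$ for $1\le j\le K$. Then
$K\le1+2a/\eta^2+4b/\eta$.
\end{lemma}
\begin{proof}
Let $k=\lceil2a/\eta^2+2b/\eta\rceil$. We may assume $K>k$. Then
$S_k\ge2a+2b\eta$, so for $k<j\le K$ we have $S_j\le2b\rho_j$ and
\[
\frac1{S_{j-1}}-\frac1{S_j}\ge\frac{\rho_j^2}{S_j^2}\ge\frac1{4b^2}.
\]
Summing over $j$ gives $K-k\le4b^2/S_k\le2b/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the algorithm stops, then the vector in~\eqref{eq:incl} has norm at most
$\epsilon/2+\epsilon/2$, so the output is $\epsilon$-stationary. It remains to
bound the work.

Initially $\ell=\epsilon/2<16L$, and by Lemma~\ref{lem:test} $\ell$ is doubled
only when $\ell<8L$. Initially $\mu=\epsilon/2>\epsilon/(8D)$, and $\mu$ is halved
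only when $2D\mu>\epsilon/2$. Thus, throughout the run,
\begin{equation}\label{eq:range}
\epsilon/(8D)<\mu\le\ell<16L.
\end{equation}
In particular, the number $j$ of doublings satisfies $j+1\le2^j<32L/\epsilon$.

Call the iterations that share a value of $\mu$ a phase. A phase starts at $u^0$
and contains at most one restart or stop, so at most $32L/\epsilon$ of its
iterations are not accepted. Let $\rho_1,\rho_2,\ldots$ be the values of
$\norm r$ at its accepted iterations. Each exceeds $\epsilon/2$. Telescoping
Lemma~\ref{lem:descent} and using~\eqref{eq:range}, we get, for every such
index $k$,
\[
\sum_{i=1}^k\rho_i^2\le64L(\Delta_0+5D\rho_k).
\]
By Lemma~\ref{lem:seq} and $D\ge1$, the number of iterations in the phase is at
most
\[
1+\frac{512L\Delta_0}{\epsilon^2}+\frac{2560LD}\epsilon+\frac{32L}\epsilon
\le2600\left(1+\frac{L\Delta_0}{\epsilon^2}+\frac{LD}\epsilon\right).
\]
There are finitely many phases by~\eqref{eq:range}, so the algorithm terminates.

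An iteration evaluates $h$ twice, and $\nabla h(u^+)$ is already available from
Algorithm~\ref{alg:inner}. It therefore calls each oracle at most
$2N+1\le17\sqrt{\ell/\mu}\le68\sqrt{L/\mu}$ times. Since $\mu$ is halved between
phases, the sum of $\mu^{-1/2}$ over all phases is at most
$(2+\sqrt2)\sqrt{8D/\epsilon}\le10\sqrt{D/\epsilon}$. As
$2600\cdot68\cdot10<2^{21}$, the bound~\eqref{eq:main} follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{guler} O.~G\"uler. New proximal point algorithms for convex
minimization. \emph{SIAM J. Optim.}, 2:649--664, 1992.

\bibitem{kmz} S.~Ke, S.~Mei, and J.~Zhang. Efficient parameter-free first-order
methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.

\bibitem{kimfessler} D.~Kim and J.~A. Fessler. Optimizing the efficiency of
first-order methods for decreasing the gradient of smooth convex functions.
\emph{J. Optim. Theory Appl.}, 188:192--219, 2021.

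\bibitem{lemniscate} H.~Kim, E.~K. Ryu, and S.~Das Gupta. A domain-specific
harness for end-to-end automation of optimization research. arXiv:2608.07407,
2026.

\bibitem{kong} W.~Kong and R.~D.~C. Monteiro. An accelerated inexact proximal
point method for solving nonconvex-concave min-max problems. \emph{SIAM J.
Optim.}, 31:2558--2585, 2021.

\bibitem{kovalev} D.~Kovalev and A.~Gasnikov. The first optimal algorithm for
smooth and strongly-convex-strongly-concave minimax optimization. In
\emph{NeurIPS}, 2022.

\bibitem{lee} J.~Lee, C.~Park, and E.~K. Ryu. A geometric structure of
acceleration and its role in making gradients small fast. In \emph{NeurIPS},
2021.

\bibitem{li} J.~Li, M.~Nagarajan, S.~Pan, and N.~Zhang. Smoothing meets
perturbation: Unified and tight analysis for nonconvex-concave minimax
optimization. arXiv:2602.14185, 2026.

\bibitem{lin} T.~Lin, C.~Jin, and M.~I. Jordan. Near-optimal algorithms for
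minimax optimization. In \emph{COLT}, 2020.

\bibitem{monteiro} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid
proximal extragradient method for convex optimization and its implications to
second-order methods. \emph{SIAM J. Optim.}, 23:1092--1125, 2013.

\bibitem{nesterov} Yu.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky.
Primal--dual accelerated gradient methods with small-dimensional relaxation
oracle. \emph{Optim. Methods Softw.}, 36:773--810, 2021.

\bibitem{ostrovskii} D.~M. Ostrovskii, A.~Lowy, and M.~Razaviyayn. Efficient
search of first-order Nash equilibria in nonconvex-concave smooth min-max
problems. \emph{SIAM J. Optim.}, 31:2508--2538, 2021.

\bibitem{pzl} S.~Pan, T.~Zheng, and J.~Li. Optimal deterministic first-order
oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235,
2026.

\bibitem{rafique} H.~Rafique, M.~Liu, Q.~Lin, and T.~Yang.
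Weakly-convex--concave min--max optimization: Provable algorithms and
applications in machine learning. \emph{Optim. Methods Softw.}, 37:1087--1121,
2022.

\bibitem{solodov} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate
extragradient--proximal point algorithm using the enlargement of a maximal
monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.

\bibitem{tseng} P.~Tseng. A modified forward-backward splitting method for
maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38:431--446, 2000.

\bibitem{zxs} M.~Zhang, Z.~Xu, and A.~M.-C. So. A single-loop method with
optimal leading-order oracle complexity for optimization and game stationarity
in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.

\end{thebibliography}
\end{document}
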